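# Verifying Descriptive Patterns Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pattern $\alpha$ is descriptive of a finite set $S$ of words if its language contains $S$ and is inclusion-minimal with this property. Within the non-cross patterns, and within the patterns with a bounded number of repeated variables, some descriptive pattern can be computed in polynomial time. We ask whether one can also *verify* that a given pattern is descriptive. Let $m$ be the length of a shortest word of $S$. We show that verification takes polynomial time if $|\alpha|=m$, but is undecidable in general, both for non-cross patterns and for patterns with two repeated variables. Over a binary alphabet it is undecidable already for $|\alpha|=m-1$. Moreover, shortest descriptive patterns are not computable. The main step is to show that the inclusion of a one-variable pattern language in a language from either class is undecidable.

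## 1 Introduction

Patterns, which go back to Angluin [1], are words of constants and variables. The language $L(\alpha)$ of a pattern $\alpha$ consists of the words obtained by substituting nonempty words for the variables. For example, over $\{a,b\}$, the language of $\alpha=x_1abx_2$ contains the sample $S=\{aaabb,aabbb\}$. No substitution makes $\alpha$ more specific without losing one of these words, since $x_1$ has to produce $aa$ and $a$, and $x_2$ has to produce $b$ and $bb$. Nevertheless, $S\subseteq L(aaybb)\subset L(\alpha)$, because every binary word of the form $avb$ contains $ab$. So $\alpha$ is not *descriptive* of $S$, that is, its language is not minimal among the pattern languages containing $S$.

Descriptive patterns are the hypotheses of the standard inference procedure for pattern languages [1, 2], and much work has gone into computing them. Shinohara [14] gave polynomial time algorithms for regular and for non-cross patterns. Fernau, Manea, Mercaş and Schmid [5, 6] extended them to the classes $\mathrm{PAT}_{\mathrm{scd}\le k}$ of patterns with scope coincidence degree at most $k$ and $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$ of patterns with at most $k$ repeated variables. All these algorithms return one pattern of length $m$, the length of a shortest sample word. A sample may have other, shorter descriptive patterns. It is therefore natural to ask whether, within these tractable classes, we can tell if a *given* pattern is descriptive.

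This question is tied to the inclusion problem, which Jiang et al. [10] proved undecidable for unrestricted patterns. Freydenberger and Reidenbach [8] fixed the alphabet. Bremer and Freydenberger [3] covered all alphabets with at least two letters and bounded the number of variables, to two in the included pattern and a few thousand in the including one. Saarela [13] removed the constants, and recent work adapts the constructions to patterns with additional constraints [9, 11]. The constructions of [3, 8, 10] list the errors that the encoding of a computation may contain, and choose among them by selector variables, one for each kind of error. All selectors are repeated and their scopes coincide. Hence these results do not reach the low levels of the two hierarchies. For regular expressions with backreferences one variable suffices for undecidability [7], but there union and star are available.

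In this paper, we show that verifying descriptiveness is undecidable for $\mathrm{PAT}_{\mathrm{scd}\le k}$ for every $k\ge1$, and for $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$ for every $k\ge2$. Over two letters the transition is abrupt: the problem is solvable in polynomial time for patterns of length $m$ (Theorem 3) and undecidable for patterns of length $m-1$ (Theorem 5).

These results rest on a new result on inclusion (Theorem 4). The question $L(\beta)\subseteq L(\alpha)$ is undecidable when $\beta$ has a *single variable* and $\alpha$ is *non-cross*, and also when $\beta$ has a single variable and $\alpha$ has *two repeated variables*. Over two letters we may require $|\beta|=|\alpha|+1$, whereas the case $|\beta|=|\alpha|$ is decidable by [1].

We keep the idea of listing errors from [10], and iterations of the Collatz function were already encoded by patterns in [3]. Our main new ingredients are a disjunction that needs no selector variables, a padding that reduces the length difference to one, and an encoding in which all errors share two variables. We conclude the paper with a consequence for inductive inference and with the cases that remain open.

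## 2 Preliminaries

Let $\mathbb N=\{1,2,\dots\}$. Throughout, $\Sigma$ is a finite alphabet containing two distinct letters $a$ and $b$. A *pattern* is a nonempty word over $\Sigma$ and an infinite set of variables. A *substitution* is a nonerasing morphism that fixes $\Sigma$, and $L(\alpha)$ is the set of words over $\Sigma$ that are images of $\alpha$ under substitutions. We write $\beta\sqsubseteq\alpha$ if some substitution maps $\alpha$ to $\beta$. When we compare or count patterns, we identify those that differ by a renaming of variables. If $\beta$ has no variable other than $y$, then $\beta(v)$ is the result of substituting $v$ for $y$. We call $\beta$ a *one-variable pattern* if $y$ does occur.

We use the classes of [5]. A variable is *repeated* if it occurs at least twice, and $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$ consists of the patterns with at most $k$ repeated variables. For $k=0$ these are the *regular* patterns. The *scope* of a variable is the interval from its first to its last occurrence. The class $\mathrm{PAT}_{\mathrm{scd}\le k}$ consists of the patterns in which every position lies in at most $k$ scopes, and $\mathrm{PAT}_{\mathrm{nc}}=\mathrm{PAT}_{\mathrm{scd}\le1}$ is the class of *non-cross* patterns. Those non-cross patterns in which no scope contains a constant form the class $\mathrm{PAT}_{\mathrm{snc}}$ of *strictly* non-cross patterns. A class is *natural* if it is decidable and contains the pattern $x_1$.

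### 2.1 Preliminary Results

Clearly, $L(\beta)\subseteq L(\alpha)$ implies $|\alpha|\le|\beta|$. We also need the following known results.

**Lemma 1 (Angluin [1]).** *If $\beta\sqsubseteq\alpha$, then $L(\beta)\subseteq L(\alpha)$, and the converse holds if $|\alpha|=|\beta|$. Moreover, $L(\alpha)=L(\beta)$ if and only if $\alpha=\beta$.*

**Theorem 1 (Reidenbach, Schmid [12]; see also [5]).** *For fixed $k$, the question $w\in L(\alpha)$ is decidable in polynomial time for $\alpha\in\mathrm{PAT}_{\mathrm{scd}\le k}$ and for $\alpha\in\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$.*

A *Conway function* is a map $g:\mathbb N\to\mathbb N$ such that, for some $P\in\mathbb N$, the ratio $g(n)/n$ depends only on $n\bmod P$. It is given by $P$ and the values $g(1),\dots,g(P)$.

**Theorem 2 (Conway [4]).** *Given a Conway function $g$ and $n_0\in\mathbb N$, it is undecidable whether the sequence defined by $n_{i+1}=g(n_i)$ reaches $1$.*

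We may assume that $n_0,n_1\ge2$. We stop the sequence as soon as it reaches $1$, and denote the set of its members by $O$. It is also undecidable whether $O$ is finite. Indeed, an infinite $O$ does not contain $1$, and an $O$ known to be finite can be computed.

After replacing $P$ by $3P$, we have $P\ge3$, and every $q_r:=Pg(r)/r=g(r+P)-g(r)$ is an integer with $q_r\ge3$. From now on $r$ ranges over $\{2,\dots,P+1\}$. Every $n\ge2$ has a unique representation $n=Pj+r$ with $j\ge0$, and

$$g(Pj+r)=q_rj+g(r).\tag{1}$$

### 2.2 Descriptive Patterns

A *sample* is a finite nonempty set $S\subseteq\Sigma^+$, and $m(S)$ is the length of its shortest words. A pattern $\alpha$ *covers* $S$ if $S\subseteq L(\alpha)$. In this case $|\alpha|\le m(S)$, so only finitely many patterns cover $S$. For a class $\Pi$, a pattern $\alpha\in\Pi$ is *$\Pi$-descriptive of $S$* if it covers $S$ and no $\delta\in\Pi$ satisfies $S\subseteq L(\delta)\subset L(\alpha)$, where $\subset$ denotes proper inclusion.

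In [5], languages are taken over the letters that occur in $S$. All samples in our reductions use every letter of $\Sigma$, so the two conventions agree on them.

## 3 The Complexity of Verifying Descriptive Patterns

In this section, we first show that patterns of maximal length are easy to verify. We then show that verifying shorter patterns would allow us to decide inclusion.

**Theorem 3.** *Let $\Pi$ be $\mathrm{PAT}_{\mathrm{snc}}$, $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$ or $\mathrm{PAT}_{\mathrm{scd}\le k}$, for a fixed $k$. Given a sample $S$ and a pattern $\alpha$ with $|\alpha|=m(S)$, we can decide in polynomial time whether $\alpha$ is $\Pi$-descriptive of $S$.*

*Proof.* We first check that $\alpha$ is in $\Pi$ and covers $S$. An *elementary refinement* of $\alpha$ replaces one variable everywhere by a letter or by another variable of $\alpha$. By Theorem 1, it suffices to show that $\alpha$ is not $\Pi$-descriptive if and only if some elementary refinement is in $\Pi$ and covers $S$. The *if* direction follows from Lemma 1.

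Conversely, let $\delta\in\Pi$ satisfy $S\subseteq L(\delta)\subset L(\alpha)$. Then $|\delta|=|\alpha|$. So $\delta=h(\alpha)$ for a substitution $h$ that maps variables to single symbols and is not a renaming. If some $h(x)$ is a letter, then $\alpha[x\to h(x)]$ is in $\Pi$ and covers $S$. Otherwise, there are variables $x\ne x'$ with $h(x)=h(x')$. For each such pair, $\alpha'=\alpha[x\to x']$ covers $S$, and it remains to choose the pair so that $\alpha'\in\Pi$.

For $\mathrm{PAT}_{\mathrm{snc}}$, all symbols of $\alpha$ between $x$ and $x'$ are variables with the image $h(x)$. Hence we can choose $x$ and $x'$ adjacent.

For $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le k}$, we choose a pair containing a repeated variable if there is one. The number of repeated variables then does not grow. If there is no such pair, then $\alpha'$ has exactly one repeated variable more than $\alpha$, and $\delta$ has at least one more.

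For $\mathrm{PAT}_{\mathrm{scd}\le k}$, we choose a pair with intersecting scopes if there is one. This replaces two scopes by their union. Otherwise, variables with equal images have disjoint scopes, and we choose $x,x'$ consecutive among the variables with the image $h(x)$. Variables of $\alpha'$ with equal images then still have disjoint scopes. Hence no position lies in more scopes of $\alpha'$ than of $\delta$. □

For a one-variable pattern $\beta$ and $n\in\mathbb N$, let
$$S_n(\beta)=\{\beta(v)\mid v\in\Sigma^+,\ |v|\le n\}.$$
Note that $m(S_n(\beta))=|\beta|$. The second part of the next lemma is the usual finite thickness argument (see [2]).

**Lemma 2.** *Let $\alpha,\beta\in\Pi$, where $\beta$ is a one-variable pattern.*

1. *For every $n$, the pattern $\beta$ is $\Pi$-descriptive of $S_n(\beta)$, and no other pattern of length $|\beta|$ is.*
2. *For all sufficiently large $n$, no pattern other than $\beta$ is $\Pi$-descriptive of $S_n(\beta)$.*
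3. *If $\alpha$ covers $S_n(\beta)$ and no $\delta$ with $|\alpha|\le|\delta|<|\beta|$ is $\Pi$-descriptive of $S_n(\beta)$, then $L(\beta)\subseteq L(\alpha)$.*

*Proof.* Let $\delta$ have length $|\beta|$ and cover $\{\beta(a),\beta(b)\}$. The $i$th letters of these two words determine the $i$th symbol of $\beta$. Thus $\beta$ agrees with $\delta$ wherever $\delta$ has a constant, and $\beta$ has equal symbols wherever $\delta$ has equal variables. Hence $\beta\sqsubseteq\delta$. Since every $\delta$ with $S_n(\beta)\subseteq L(\delta)\subseteq L(\beta)$ has length $|\beta|$, the first statement follows.

For each of the finitely many $\delta$ with $|\delta|\le|\beta|$ and $L(\beta)\not\subseteq L(\delta)$, fix a word in $L(\beta)\setminus L(\delta)$. Once $S_n(\beta)$ contains these words, the language of every pattern covering it includes $L(\beta)$. This proves the second statement.

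For the third, choose $\delta\in\Pi$ with $S_n(\beta)\subseteq L(\delta)\subseteq L(\alpha)$ such that $L(\delta)$ is minimal. Then $\delta$ is $\Pi$-descriptive and $|\alpha|\le|\delta|\le|\beta|$. By assumption $|\delta|=|\beta|$, and therefore $\delta=\beta$. □

The following theorem is proved in Section 4.

**Theorem 4.** *Let $\Pi_0$ be $\mathrm{PAT}_{\mathrm{nc}}$ or $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le2}$. Given a one-variable pattern $\beta$ and $\alpha\in\Pi_0$, it is undecidable whether $L(\beta)\subseteq L(\alpha)$. If $\Sigma=\{a,b\}$, this holds even under the restriction $|\beta|=|\alpha|+1$.*

Together with Lemma 2, it yields our main result.

**Theorem 5.** *Let $\Pi$ be a natural class that contains $\mathrm{PAT}_{\mathrm{nc}}$ or $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le2}$. There is no algorithm for any of the following tasks.*

1. *Given $S$ and $\delta$, decide whether $\delta$ is $\Pi$-descriptive of $S$.*
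2. *Given $S$, decide whether it has exactly one $\Pi$-descriptive pattern.*
3. *Given $S$, compute a shortest $\Pi$-descriptive pattern.*

*If $\Sigma=\{a,b\}$, the first task is undecidable even for $|\delta|=m(S)-1$.*

*Proof.* Let $\alpha,\beta$ be as in Theorem 4, for the class $\Pi_0$ contained in $\Pi$. Both patterns are in $\Pi$. For $n=1,2,\dots$ we proceed as follows. If $\alpha$ does not cover $S_n(\beta)$, we answer $L(\beta)\not\subseteq L(\alpha)$. Otherwise, we use the assumed algorithm to check, respectively, whether

1. no $\delta\in\Pi$ with $|\alpha|\le|\delta|<|\beta|$ is $\Pi$-descriptive of $S_n(\beta)$,
2. $S_n(\beta)$ has exactly one $\Pi$-descriptive pattern,
3. the shortest $\Pi$-descriptive patterns of $S_n(\beta)$ have length $|\beta|$.

If the check succeeds, we answer $L(\beta)\subseteq L(\alpha)$. This answer is correct by parts 1 and 3 of Lemma 2, and the procedure terminates by part 2. This contradicts Theorem 4. If $|\beta|=|\alpha|+1$, the first check involves only patterns of length $m(S_n(\beta))-1$. □

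In particular, the descriptive patterns of a sample cannot be counted, and their complete list cannot be computed.

*Remark 1.* For non-cross patterns, the statements on length difference one require a binary alphabet. Let $|\Sigma|\ge3$, let $\alpha$ be non-cross, and let $\beta$ be any pattern with $|\beta|=|\alpha|+1$ and $L(\beta)\subseteq L(\alpha)$. We show that $\beta\sqsubseteq\alpha$, which is a decidable condition.

Let $\Omega$ be the set of assignments of letters to the variables of $\beta$. For each position $t$ of a non-repeated variable of $\alpha$, let $A_t\subseteq\Omega$ contain the assignments under which the first $t-1$ symbols of $\beta$ are an image of the part of $\alpha$ before $t$. Define $B_t$ likewise for the last $|\alpha|-t$ symbols and the part after $t$. Then $\Omega=\bigcup_t(A_t\cap B_t)$. The sets $A_t$ form a chain, and so do the sets $B_t$. Each of them is defined by equations between symbols, so it is $\Omega$ or has at most $|\Omega|/3$ elements. Two proper subsets of this size cannot cover $\Omega$, so $A_t=B_t=\Omega$ for some $t$. For this $t$, the equations hold in $\beta$ itself. As the two parts of $\alpha$ share no variable, $\beta\sqsubseteq\alpha$.

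## 4 Undecidability of Inclusion for Restricted Patterns

We now prove Theorem 4. We first give a general construction that turns a list of errors into an instance of the inclusion problem, and then apply it to each of the two classes.

**Test systems.** A *test* is a nonempty tuple $\tau=(\gamma_1,\dots,\gamma_d)$ of patterns, called *blocks*. A word *triggers $\tau$ under* a substitution $h$ if it belongs to
$$\Sigma^*\,h(\gamma_1)\,\Sigma^+\,h(\gamma_2)\cdots\Sigma^+\,h(\gamma_d)\,\Sigma^*.$$

A *test system* consists of tests $\tau_1,\dots,\tau_\mu$, which may share variables, of one-variable patterns $F_1,\dots,F_\mu$, called their *frames*, and of a finite set $R$ of patterns with no variable other than $y$, called the *reserve*. Let $v\in\Sigma^+$.

- The word $v$ is *caught* if there are $i$ and $h$ such that $F_i(v)$ triggers $\tau_i$ under $h$ and, for every block $\gamma$ of every test, $h(\gamma)$ is a factor of $\rho(v)$ for some $\rho\in R$.
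- The word $v$ is *clean* if it begins with $ab$, ends with $a$, does not contain $bbb$, and no $F_i(v)$ triggers any $\tau_j$ under any substitution.

The reserve gives the tests that are not triggered a place where they can be matched.

**Lemma 3.** *From a test system we can compute a pattern $\alpha$ and a one-variable pattern $\beta$ with the following properties.*

1. *If every $v\in\Sigma^+$ is caught, then $L(\beta)\subseteq L(\alpha)$.*
2. *If some $v$ is clean, then $L(\beta)\not\subseteq L(\alpha)$.*
3. *The pattern $\alpha$ arises from the sequence of all blocks by adding constants and new, non-repeated variables before, between and after the blocks.*

*If $\Sigma=\{a,b\}$, we can also achieve $|\beta|=|\alpha|+1$.*

*Proof.* Choose $\ell\ge3$ greater than the lengths of all blocks, frames and members of $R=\{\rho_1,\dots,\rho_\nu\}$. We call $\#=b^\ell$ the *marker*. Let $T=(a\rho_1a\rho_2\cdots a\rho_\nu a)^{d_{\max}}$, where $d_{\max}$ is the largest number of blocks in a test. Every symbol $*$ below stands for a new variable. For $\tau=(\gamma_1,\dots,\gamma_d)$, put $\hat\tau={*}\gamma_1{*}\cdots{*}\gamma_d{*}$. We define
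$$\alpha=\#\,\hat\tau_1\,\#\,\hat\tau_2\cdots\#\,\hat\tau_\mu\,\#\,{*},\qquad \beta=\prod_{i=1}^{\mu}\bigl(\#\,aF_ia\,\#\,T\bigr).$$
Each of the $\mu$ *segments* of $\beta$ has an opening and a closing marker. We number the markers of $\alpha$ from $0$ to $\mu$.

*Claim 1.* If $v$ is caught, then $\beta(v)\in L(\alpha)$.

*Proof (Claim 1).* Let $i$ and $h$ witness that $v$ is caught. We align the markers $0,\dots,i-1$ of $\alpha$ with the opening markers of the segments $1,\dots,i$. We align the markers $i,\dots,\mu$ with the closing markers of the segments $i,\dots,\mu$. Then $\hat\tau_i$ has to produce $aF_i(v)a$, which it does under an extension of $h$. Every other $\hat\tau_j$ has to produce a word containing $T(v)$. For this we place the $h$-images of its blocks in successive copies of $a\rho_1(v)\cdots a\rho_\nu(v)a$, which leaves a nonempty word for every $*$. The last $*$ produces $T(v)$. (Claim 1) □

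*Claim 2.* If $v$ is clean and $M\ge0$, then no factor of $\beta(v)v^M$ is in $L(\alpha)$.

*Proof (Claim 2).* By the choice of $\ell$, the only occurrences of $\#$ in $\beta(v)v^M$ are the $2\mu$ displayed ones. If a factor were in $L(\alpha)$, two of the $\mu+1$ markers of $\alpha$ would lie in the same segment $i$. No marker occurs between them, so they are consecutive in $\alpha$. Hence $aF_i(v)a$ is an image of some $\hat\tau_j$. As the outer variables of $\hat\tau_j$ are not erased, $F_i(v)$ triggers $\tau_j$, a contradiction. (Claim 2) □

This proves the three properties. Now let $\Sigma=\{a,b\}$. Let $w$ be obtained from $\alpha$ by substituting $a$ for all variables, and put
$$C=b^{\ell+1}aa,\qquad D=b^{\ell+1}yaa,\qquad M=|C|+1+|\beta|.$$
We replace $\alpha$ and $\beta$ by
$$\alpha'={*}\,C\,{*}\;\alpha\;\underbrace{{*}\cdots{*}}_{2M},\qquad\beta'=aDa\;w\;Ca\,\beta\,y^M.$$
Then $|\alpha'|=|C|+2+|\alpha|+2M=|\beta'|-1$, and property 3 is preserved.

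Suppose that $|v|=1$. Since $D(a)=Ca$ and $D(b)=bC$, the word $aD(v)a$ is in $L({*}C{*})$. In $\beta'(v)$ it is followed by $w\in L(\alpha)$ and exactly $2M$ further letters, so $\beta'(v)\in L(\alpha')$. Suppose next that $|v|\ge2$ and $v$ is caught. Then $aD(v)awCa\in L({*}C{*})$, $\beta(v)\in L(\alpha)$ and $|v^M|\ge2M$. Again $\beta'(v)\in L(\alpha')$.

Finally, let $v$ be clean. Then $b^{\ell+1}$ occurs exactly twice in $\beta'(v)$, and the first occurrence is followed by $ab$. So the displayed $C$ is the only occurrence of $C$. A match of $\alpha'$ would therefore map $\alpha$ to a factor of $\beta(v)v^M$, contradicting Claim 2. □

**Non-cross patterns.** We fix $g$ and $n_0$ as in Section 2.1. The first system reads $v$ as the sequence $n_0,n_1,\dots$ in unary, and each test compares two neighbouring numbers.

**Lemma 4.** *We can compute a test system whose tests are single non-cross blocks with pairwise disjoint sets of variables, such that every word is caught if $1\notin O$, and some word is clean if $1\in O$.*

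*Proof.* An *error* is a word $ba^eba^{e'}b$ with $e\ge2$, $e'\ge0$ and $e'\ne g(e)$. For every $r$, consider the non-cross patterns
$$\begin{aligned}
&b\,a^r x^P\,b\,x^{q_r}z^3a^{g(r)+c}\,b &&(1\le c\le3),\\
&b\,a^r x^P\,b\,x^{q_r}a^{c}\,b &&(0\le c<g(r)),\\
&b\,a^{P+r}z^Px^P\,b\,x^{q_r}a^{c}\,b &&(0\le c<q_r).
\end{aligned}$$
Replacing $x$ and $z$ by words from $a^*$ yields exactly the errors. Indeed, by (1), for $e=Pj+r$ the three lines give the cases $e'>g(e)$, $\;q_rj\le e'<g(e)$ and $e'<q_rj$, respectively.

As blocks we take these patterns, all patterns obtained from them by deleting $x$, $z$ or both, and the letters of $\Sigma\setminus\{a,b\}$. We rename variables so that different blocks share none. Each block forms one test, with the frame
$$F=b\,a^{n_0}\,b\,a^{n_1-1}\,y\,bb.$$
The reserve consists of $F$ and the words obtained from the blocks by substituting $a$ for all variables. If $F(v)$ triggers a test, then $v$ is caught, since we can map the variables of all other tests to $a$.

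Assume that $1\notin O$, so the sequence $(n_i)$ is infinite and all its members are at least $2$. A word containing a letter other than $a,b$ is caught. For every other $v$, we can write $F(v)=ba^{e_0}ba^{e_1}\cdots ba^{e_t}b$ with $e_0=n_0$ and $e_t=0$. Let $i$ be minimal with $e_i\ne n_i$. Then $ba^{e_{i-1}}ba^{e_i}b$ is an error, and $v$ is caught.

Now assume that $n_t=1$. Then $t\ge2$, and $n_0,\dots,n_t$ are pairwise distinct. For $v=aba^{n_2}b\cdots ba^{n_t}$, we get
$$F(v)=ba^{n_0}ba^{n_1}b\cdots ba^{n_t}bb.$$
This word contains no error, and no factor $ba^eb$ with $e\ge0$ occurs in it twice. The cube of a binary word containing $b$ has two occurrences of such a factor. Every variable of a block occurs in a cube, so any match in $F(v)$ maps it into $a^+$. The image of the block would then be an error. Hence $v$ is clean. □

**Two repeated variables.** When all tests share their variables, the value that triggers one test must also fit all the others. We therefore use a different encoding, in which $F(v)$ has to count $1,2,3,\dots$ and so supplies its own reserve. The separators between the numbers mark a set that contains $n_0$, is closed under $g$ on numbers at least $2$, and stays far below the last number.

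**Lemma 5.** *We can compute a test system whose tests use only the variables $x$ and $z$, such that every word is caught if $O$ is infinite, and some word is clean if $O$ is finite.*

*Proof.* Let $K$ be a multiple of $4$ that is at least $4n_0+2$, $4P$, and $4q_r$, $4r+2$, $4g(r)+2$ for all $r$. With $u=b^4aba^2ba^3ba^3$, we use the two frames
$$F=u\,y\,a^{K+1}b,\qquad F'=u\,y\,ab.$$
We define the following pairs of blocks:
$$\mathrm{On}(p,c)=(x^{4p}a^{4c}bb,\ \ b\,x^{4p}a^{4c+2}b),\qquad \mathrm{Off}(p,c)=(x^{4p}a^{4c}ba,\ \ b\,x^{4p}a^{4c+2}b).$$
We write $\mathrm{On}(n)$ for $\mathrm{On}(0,n)$. Replacing $x$ by $a^j$, $j\ge0$, turns $\mathrm{On}(p,c)$ into $\mathrm{On}(pj+c)$. The same applies to $\mathrm{Off}$. The tests are as follows.

- **(T1)** $(abbb)$, and $(\sigma)$ for every $\sigma\in\Sigma\setminus\{a,b\}$.
- **(T2)** $(x,\ bab,\ bzxzaa)$.
- **(T3)** $\mathrm{Off}(n_0)$.
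- **(T4)** For every $r$ with $q_r>P$, the blocks of $\mathrm{On}(P,r)$ followed by those of $\mathrm{Off}(q_r,g(r))$. For every $r$ with $q_r<P$, the same two pairs in the opposite order.
- **(T5)** $(xbb,\ bx^Ka^cb,\ bx^Ka^cb)$ for $1\le c\le K$.

In (T4) and (T5) we also include the tests obtained by deleting $x$. The tests (T5) have the frame $F'$, and all others have the frame $F$. The reserve consists of $Fa$, $Fb$, and the images of all blocks under $z\mapsto a$ and $x\mapsto a$, $b$ or $bb$. In particular, $v$ is caught whenever a test without variables is triggered in its frame.

In the rest of the proof, a *run* is a maximal nonempty factor consisting of letters $a$.

*Claim 1.* If $O$ is infinite, then every $v\in\Sigma^+$ is caught.

*Proof (Claim 1).* Assume that $v$ is not caught. By (T1),
$$F(v)=b^4a^{e_1}s_1a^{e_2}s_2\cdots s_{t-1}a^{e_t}b,$$
where $s_i\in\{b,bb\}$, $e_i\ge1$ and $(e_1,e_2,e_3)=(1,2,3)$. Put $N=e_t$ and $Q=N-K\ge1$. The word $F'(v)$ differs from $F(v)$ only in that its last run has length $Q$. Write $Q=KJ+c$ with $J\ge0$ and $1\le c\le K$.

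Suppose that $e_{i+1}\ge e_i+2$ for some $i$. Then $i\ge3$, and $F(v)$ triggers (T2) under $x\mapsto s_i$, $z\mapsto a^{e_i}$, with the first two blocks placed in the prefix $b^4ab$. The image of the only block containing $z$ occurs in $F(v)a$, and the images of all other blocks are in the reserve. So $v$ would be caught. Hence $e_{i+1}\le e_i+1$ for all $i$.

For $1\le e\le N$, let $f(e)$ be the index of the first run of length at least $e$. This run has length exactly $e$, and for $e\ge2$ its predecessor has length $e-1$. Thus $f$ is strictly increasing.

Consider the substitution $x\mapsto a^j$, $z\mapsto a$, where $1\le j\le J$. It maps every block containing $x$ to one of
$$a^e,\quad ba^e,\quad a^ebb,\quad a^eba,\quad ba^eb,\qquad\text{where }1\le e\le KJ+K<N.$$
Each of these words occurs in $F(v)a$ or $F(v)b$. Since $v$ is not caught, no test is triggered in its frame under such a substitution.

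Call $n\in\mathbb N$ with $4n+2\le N$ *on* if the separator before run $f(4n+1)$ is $bb$, and *off* if it is $b$. Accordingly, $F(v)$ triggers $\mathrm{On}(n)$ or $\mathrm{Off}(n)$: the first block begins with run $f(4n+1)-1$, and the second one surrounds run $f(4n+2)$. For $n<n'$, the blocks for $n$ precede those for $n'$, with run $f(4n+3)$ in between.

As $f(Q)<f(Q+1)<f(N)\le t$, the factor $ba^Qb$ occurs in $F'(v)$ at run $f(Q)$ and at run $t$, with a nonempty gap. If $J=0$, these occurrences and the prefix $bb$ trigger a test (T5) with $x$ deleted. So $J\ge1$, and $4n_0+2\le K<Q$. By (T3), $n_0$ is on.

Now let $n\in O$ be on, with $4n<J$. Since $O$ is infinite, $n\ge2$ and $g(n)\ne n$. Write $n=Pj+r$. Then $j<J$, and (1) gives
$$4g(n)+2\le K(j+1)\le KJ<Q.$$
Moreover $q_r\ne P$, and $g(n)>n$ holds exactly if $q_r>P$. If $g(n)$ were off, a test (T4) would be triggered, under $x\mapsto a^j$ or, for $j=0$, with $x$ deleted. So $g(n)$ is on.

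Following the sequence $n_0,n_1,\dots$, we therefore reach a number $n$ that is on and satisfies $J\le4n$ and $4n+2<Q$. Then $a^Jbb$ occurs in $F'(v)$ directly before run $f(4n+1)$, which precedes run $f(Q)$. So $F'(v)$ triggers a test (T5) under $x\mapsto a^J$, a contradiction. (Claim 1) □

*Claim 2.* If $O$ is finite, then some word is clean.

*Proof (Claim 2).* Put $J=4\max O+4$, $Q=KJ+K$ and $N=Q+K$. Let $s_e=bb$ if $\lfloor e/4\rfloor\in O$, and $s_e=b$ otherwise. For $v=a\,s_4a^5s_5\cdots a^{N-1}s_{N-1}a^{Q-1}$, we have
$$F(v)=b^4a^1s_1a^2s_2\cdots a^{N-1}s_{N-1}a^Nb,$$
and $F'(v)$ is the same word with a last run of length $Q$. Let $w$ be either of these two words. Its runs have pairwise distinct lengths, except that the last run of $F'(v)$ repeats the length $Q$. Clearly, $w$ does not trigger (T1).

Suppose that $w$ triggers (T2) under $h$. The only occurrence of $bab$ is at the first run, so $h(x)\in b^+$. Write $h(z)=b^iz'$, where $z'$ does not begin with $b$, and consider the factor $h(bzxzaa)$ of $w$.

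- If $z'$ is empty, then $w$ contains $b^4aa$.
- If $z'=a^e$ with $e\ge1$, then a run of length $e$ is followed by a run of length at least $e+2$.
- If $z'$ begins with $a^eb$, $e\ge1$, then $w$ has two runs of length $e$, neither of which is the last run.

None of these is the case.

Next, if the twelfth power of a nonempty word occurs in $w$, that word is in $a^+$. Otherwise $w$ would contain $b^{12}$ or four runs of equal length. Since $K\ge4P\ge12$, in (T4) and (T5) we only need to consider $x\mapsto a^j$, where $j=0$ stands for deleting $x$.

Suppose that $w$ triggers $\mathrm{On}(n)$ or $\mathrm{Off}(n)$ for some $n\in\mathbb N$. As $4$ divides $Q$, the second block surrounds run number $4n+2$. The first block begins in an earlier run of length at least $4n$, hence in run $4n$ or $4n+1$. It follows that $n\in O$ in the case of $\mathrm{On}(n)$, and $n\notin O$ in the case of $\mathrm{Off}(n)$. Since $n_0\in O$, and $g(n)\in O$ for all $n\in O$ with $n\ge2$, neither (T3) nor (T4) is triggered.

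Finally, (T5) needs two runs of length $Kj+c$. This forces $Kj+c=Q$ and so $j=J$. But $a^Jbb$ does not occur in $w$, since every run followed by $bb$ has length at most $4\max O+3$. Hence $v$ is clean. (Claim 2) □

The two claims prove the lemma. □

*Proof of Theorem 4.* Applying Lemma 3 to the system of Lemma 4 gives a non-cross pattern $\alpha$ and a one-variable pattern $\beta$ such that $L(\beta)\subseteq L(\alpha)$ if and only if $1\notin O$. Applying it to the system of Lemma 5 gives $\alpha\in\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le2}$ and a one-variable pattern $\beta$ such that $L(\beta)\subseteq L(\alpha)$ if and only if $O$ is infinite. Both conditions are undecidable by Section 2.1. For $\Sigma=\{a,b\}$, Lemma 3 also provides $|\beta|=|\alpha|+1$. □

## 5 Consequences for the Inference of Pattern Languages

In this section, we consider an inference machine whose hypotheses are $\Pi$-descriptive patterns of the words received so far, as in [2, 5]. Let the target be a one-variable pattern $\beta$. By the proof of Lemma 2, a descriptive pattern of maximal length is correct as soon as $\beta(a)$ and $\beta(b)$ have been received. By Lemma 2, there is also a least number $n(\beta)$ such that *every* $\Pi$-descriptive pattern of $S_{n(\beta)}(\beta)$ is correct. This second point cannot be predicted.

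**Corollary 1.** *Let $\Pi$ be as in Theorem 5. Then $n(\beta)$ is not bounded by any computable function of $|\beta|$.*

*Proof.* Let $n\ge n(\beta)$ and $\alpha\in\Pi$. By part 3 of Lemma 2, applied to $S_{n(\beta)}(\beta)$, the pattern $\alpha$ covers $S_n(\beta)$ if and only if $L(\beta)\subseteq L(\alpha)$. A computable bound would thus contradict Theorem 4. □

For regular patterns, descriptiveness is decidable, because finitely many patterns cover a sample and their languages are effectively regular. Among the classes for which [5] gives algorithms, this leaves two for which we do not know whether verification is decidable: $\mathrm{PAT}_{\mathrm{snc}}$ and $\mathrm{PAT}^{\mathrm r}_{\mathrm{var}\le1}$. Our reduction also uses samples of unbounded cardinality, and we leave open whether a fixed number of words suffices.
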